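# Moments and Extremes of ARMA Models for Zero Inflated Count Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

A model for disease counts makes a statement about how large an outbreak can become. This article works out that statement for the zero inflated negative binomial ARMA model of Sathish, Mukhopadhyay and Tiwari, in which one standardized error drives both the log mean and the logit of the mixing probability. For arbitrary ARMA orders and bounded covariates, we find the critical moment order of the counts whenever the feedback into the logit does not change sign. Arbitrarily weak feedback can destroy every moment, and the largest of $N$ counts can grow like $\exp(N^{1/2+o(1)})$. Large errors are produced by a tower of successive exponentiations. This leads to a sharp tail law involving the product of all iterated logarithms and a factor $K^{\log^*x}$, where $K$ is explicit in the ARMA coefficients. For a range of first order models we obtain an asymptotic equivalent of the tail. The published dengue fit has no finite predictive moment five weeks ahead.

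## 1 Introduction

Weekly disease counts often contain long runs of zeros interrupted by outbreaks. Sathish et al. (2020) model such series by a zero inflated negative binomial (NB) distribution whose log mean $W_t$ and logit mixing probability $M_t$ are ARMA filters of past Pearson errors. The errors have variance one, and every conditional distribution has an exponential tail. One would therefore expect the counts to have moments, at least when the ARMA coefficients are small. Their asymptotic theory uses the finiteness of $E\exp(W_t)$. We ask when this holds, and how large the counts actually get.

The construction extends the Poisson GLARMA model of Davis et al. (2003), who studied stationarity at first order and approximated the marginal mean by treating $W_t$ as Gaussian. An NB version is described by Dunsmuir and Scott (2015). For models driven by past counts instead of standardized errors, moment conditions were given by Fokianos and Tjøstheim (2011), Zhu (2012) and Lu and Zhu (2026), among others. Gorgi (2020) obtained heavy tailed counts from a heavy tailed conditional distribution.

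The closest results concern volatility. Nelson (1991) observed that exponential GARCH models with Student innovations typically have no moments. Livieri and Palmari (2026) found exact moment boundaries for log variance filters. In both cases the heavy tail is supplied by the innovations. We know of no earlier determination of the moment order or the tail of a GLARMA count model, with or without zero inflation.

In this article we show that the zero inflated model generates heavy tails by itself. A large error $u$ can make a later positive count exponentially unlikely. If that count nevertheless occurs, standardization makes its error exponentially large in $u$, and the step can be repeated. For example, take
$$W_t=\beta+\theta e_{t-1},\qquad M_t=\delta+\gamma e_{t-1},\qquad 0<\gamma<2\theta .$$
We prove that every stationary solution satisfies
$$P(Y_t>y)\asymp \frac{(\gamma^2/4)^{\log^*y}}{y^{\gamma/\theta}\,(\log y\cdot\log\log y\cdot\log\log\log y\cdots)^{3}} .$$
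Here $\log^*y$ is the number of logarithms needed to bring $y$ down to at most one, and the product runs over the iterated logarithms that exceed one.

The new results are (i) a moment criterion, (ii) the almost sure growth rate of the largest count, (iii) a sharp iterated logarithm law for the tails, and (iv) an asymptotic equivalent in the example above. The first three hold for all orders and need neither stationarity nor ergodicity.

Section 2 sets out the model and Section 3 gives the results. Section 4 applies them to the fitted dengue and syphilis models, and Section 5 lists what remains open. The proof of (iv) is in Appendix A.

## 2 The Statistical Model

Let $H_t$ be the information on responses before time $t$ and on covariates up to time $t$. Write $P_t$ and $E_t$ for probability and expectation given $H_t$. Under $P_t$, the count $Y_t$ is zero with probability $\pi_t$. Otherwise it equals an NB variable $Y_t'$ with
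$$P_t(Y_t'=y)=\frac{\Gamma(y+k)}{y!\,\Gamma(k)}\Big(1+\frac{\lambda_t}{k}\Big)^{-k}\Big(1+\frac{k}{\lambda_t}\Big)^{-y},\qquad y=0,1,\ldots. \tag{1}$$
The generating function of $Y_t'$ is $\{1-\lambda_t(z-1)/k\}^{-k}$, with radius of convergence $1+k/\lambda_t$. The conditional mean, conditional variance and standardized error of $Y_t$ are
$$\Lambda_t=\lambda_t(1-\pi_t),\qquad \Psi_t=\Lambda_t(1+\lambda_t\pi_t+\lambda_t/k),\qquad e_t=\frac{Y_t-\Lambda_t}{\sqrt{\Psi_t}} .$$
The state processes $W_t=\log\lambda_t$ and $M_t=\operatorname{logit}\pi_t$ are
$$W_t=x_t^T\beta+\sum_{j\ge1}a_je_{t-j},\qquad M_t=u_t^T\delta+\sum_{j\ge1}b_je_{t-j}. \tag{2}$$
In terms of the ARMA polynomials of Sathish et al. (2020), $1+\sum a_jz^j=\theta(z)/\phi(z)$ and $1+\sum b_jz^j=\gamma(z)/\alpha(z)$.

The following assumptions are in force throughout.

* **A1.** $0<k<\infty$, and $|a_j|+|b_j|=O(\rho^j)$ for some $\rho\in(0,1)$.
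* **A2.** The terms $x_t^T\beta$ and $u_t^T\delta$ are bounded by a nonrandom constant.

The decay in A1 holds when $\phi$ and $\alpha$ have no zeros in the closed unit disc. The process may be started with $e_t=0$ for $t\le0$, in which case our statements concern $t\ge1$. It may also be any solution defined for all integers $t$, such as a stationary one.

Write $x^\pm=\max(\pm x,0)$ and $\log^+x=\log\max(x,1)$. The results depend on
$$\tau_j=\tfrac12(a_j^-+b_j^+),\qquad K=\sum_{j\ge1}\tau_j^2 .$$
Thus $K=0$ exactly when $a_j\ge0\ge b_j$ for all $j$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the model and on quantities declared fixed, but never on $t$. We write $f\asymp g$ when $cg\le f\le Cg$, and $E[X;A]$ for $E[X1_A]$.

### 2.1 Some properties of the standardized errors

Define
$$\bar\lambda_t=\max(1,\lambda_t),\qquad L_t=\tfrac12(W_t^-+M_t^+),\qquad D_t=\log^+e_t-L_t .$$
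Part (b) of the next lemma says that the conditional variance of $e_t$ is carried by values of order $\exp(L_t)$.

**Lemma 1.**

(a) We have $e_t>-\sqrt k$ and $\sqrt{\Psi_t}\asymp\bar\lambda_t\exp(-L_t)$. For each fixed integer $m\ge1$, $E_t(e_t^+)^m\le C\exp\{(m-2)L_t\}$.

(b) For $v\ge0$, $E_t[e_t^2;|D_t|>v]\le C\exp(-v)$.

(c) For $z\ge1$,
$$P_t\big(z\le e_t\le z+\Psi_t^{-1/2}\big)\ge\exp\big[-C\{1+z\exp(-L_t)\}(1+|W_t|+|M_t|)\big].$$

(d) For each fixed $p>0$, $E_tY_t^p\le C(1-\pi_t)\bar\lambda_t^p$. If $\lambda_t\ge1$, then $P_t(Y_t\ge\lambda_t/2)\ge c\exp(-M_t^+)$.

*Proof.* We drop the index $t$ from the variables. Since $1-\pi\asymp\exp(-M^+)$, we have $(1-\pi)\min(1,\lambda)\asymp\exp(-2L)$. Hence
$$\Lambda\asymp\bar\lambda\exp(-2L),\qquad \Psi\asymp\Lambda\bar\lambda,\qquad P_t(Y>0)\le C\exp(-2L).$$
Also $\Lambda^2/\Psi<k$. The NB factorial moments give $E_t(Y')^m\le C(\lambda+\lambda^m)$, so $E_tY^m\le C\bar\lambda^m\exp(-2L)$. As $e^+\le Y/\sqrt\Psi$, part (a) follows. The same moment bound, with the Jensen and Paley–Zygmund inequalities applied to $Y'$, gives (d).

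For (b), the event $D>v$ means $e>\exp(L+v)$. By (a) with $m=3$, it contributes at most $C\exp(-v)$. The event $D<-v$ requires $L>v$. Its part with $Y=0$ contributes at most $\Lambda^2/\Psi\le C\exp(-2v)$. Its part with $Y>0$ contributes at most
$$\{k+\exp(2L-2v)\}P_t(Y>0)\le C\exp(-2v).$$

For (c), let $y\ge1$ be the least integer with $y\ge\Lambda+z\sqrt\Psi$. The corresponding error lies in the stated interval, and $y\le C\{1+z\exp(-L)\}\bar\lambda$. The first factor in (1) is at least $k/y$. Take logarithms, and note that each of $-\log(1-\pi)$, $\log(1+\lambda/k)$ and $\bar\lambda\log(1+k/\lambda)$ is at most $C(1+|W|+|M|)$. ∎

We measure the influence of the past by
$$B_t=\sum_{j\ge1}\rho^j|e_{t-j}|,$$
so that $|W_t|+|M_t|\le C(1+B_t)$. From $E_te_t^2=1$, Minkowski's inequality and Lemma 1(b),
$$E[e_s^2e_t^2]\le1\quad(s\ne t),\qquad EB_t^2\le C,\qquad E[e_t^2(\log^+e_t)^2]\le C. \tag{3}$$

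Let $Q_{t,j}$ be the event that $|e_s|\le2$ for all $t<s<t+j$. Chebyshev's inequality gives $P_{t+1}(Q_{t,j})\ge(3/4)^{j-1}$. On $Q_{t,j}\cap\{e_t\ge0\}$,
$$\begin{aligned}
&|W_{t+j}-a_je_t|+|M_{t+j}-b_je_t|+|L_{t+j}-\tau_je_t|\le C(1+B_t),\\
&B_{t+j}\le B_t+e_t+C.
\end{aligned} \tag{4}$$

## 3 Tail Behaviour

### 3.1 Propagation of large errors

In this subsection $K>0$, and $i$ is a fixed lag with $\tau_i>0$. We first show that an error of any prescribed size can be produced at polynomial cost.

**Lemma 2.** Fix $B>0$ and $\eta\in(0,1)$. For all large $v$, on $\{B_t\le B\}$,
$$P_t\Big(v\le e_{t+i}\le v+\min(\Psi_{t+i}^{-1/2},\eta v),\ \ B_{t+i}\le C\log v\Big)\ge v^{-C}.$$

*Proof.* On $\{B_t\le B\}$ the variables $W_t$, $M_t$ and $\Psi_t^{-1/2}$ are bounded. Put $z=(\log v-C_0)/\tau_i$, with $C_0$ to be chosen. By Lemma 1(c), with conditional probability at least $v^{-C}$ we have $z\le e_t\le z+C$ and $Q_{t,i}$ occurs.

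On this event (4) gives $L_{t+i}=\log v-C_0+O(1)$, where the $O(1)$ term is bounded independently of $C_0$. It also gives $|W_{t+i}|+|M_{t+i}|+B_{t+i}\le C\log v$. Since $\Psi_{t+i}^{-1/2}\le C\exp(L_{t+i})$, we can fix $C_0$ so that $\Psi_{t+i}^{-1/2}\le\eta v$. Now $v\exp(-L_{t+i})$ is bounded, and Lemma 1(c) at time $t+i$ and level $v$ completes the proof. ∎

Call time $t$ a *spike* if $e_t\ge x_0$ and $B_t\le\sqrt{e_t}$, where $x_0$ is a large constant.

**Lemma 3.** If $x_0$ is large enough, then whenever $t$ is a spike the event
$$A_t=\big\{t+i\text{ is a spike and }|\log e_{t+i}-\tau_ie_t|\le C\sqrt{e_t}\big\}$$
satisfies $E_{t+1}[e_{t+i}^2;A_t]\ge c$. The constants do not depend on $x_0$.

*Proof.* By Lemma 1(b) there is $v_0$ with $E_s[e_s^2;|D_s|\le v_0]\ge1/2$ for all $s$. Hence
$$E_{t+1}\big[e_{t+i}^2;\,Q_{t,i}\cap\{|D_{t+i}|\le v_0\}\big]\ge\tfrac12(3/4)^{i-1}.$$
On this event (4) gives $|\log^+e_{t+i}-\tau_ie_t|\le C\sqrt{e_t}$ and $B_{t+i}\le2e_t+C$. For large $x_0$ these bounds make $t+i$ a spike. ∎

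**Lemma 4.** Fix $B>0$ and $\varepsilon>0$. For all large $y$, the following hold on $\{B_t\le B\}$.

(a) If $j$ is a fixed lag with $a_j>0$, then $P_t(Y_{t+i+j}>y)\ge y^{-b_j^+/a_j-\varepsilon}$.

(b) $P_t(e_{t+2i}>y)\ge y^{-2-\varepsilon}$.

(c) If $j$ is as in (a) and $b_l\le0$ for all $l$, then $P_t(\log^+Y_{t+2i+j}>y)\ge y^{-2-\varepsilon}$.

*Proof.* Let $\eta>0$ be small compared with $\varepsilon$.

For (a), apply Lemma 2 with $v=(1+\eta)(\log y)/a_j$ and intersect with $Q_{t+i,j}$. By (4), for large $y$,
$$W_{t+i+j}\ge a_jv-C\log v>\log(2y),\qquad M_{t+i+j}^+\le(1+\eta)b_j^+v+C\log v .$$
By Lemma 1(d), the required probability is at least $v^{-C}\exp\{-(1+\eta)b_j^+v\}$. This proves (a).

For (b), apply Lemma 2 with $v=(1+\eta)(\log y)/\tau_i$. This makes $t+i$ a spike. On $A_{t+i}$ we then have
$$y^{1+\eta/2}\le e_{t+2i}\le y^{1+4\eta}.$$
By Lemma 3, the conditional probability of $A_{t+i}$ is therefore at least $cy^{-2-8\eta}$. The total probability is at least $v^{-C}y^{-2-8\eta}$, which proves (b).

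For (c), intersect the event just constructed with $Q_{t+2i,j}$. Since $t+2i$ is a spike, (4) gives $W_{t+2i+j}\ge a_je_{t+2i}/2>y+1$. The errors are bounded below and all $b_l\le0$, so $M_s\le C$ for all $s$. Apply Lemma 1(d). ∎

### 3.2 Moments of the counts

Suppose that some $a_j$ is positive. Define
$$\kappa=\begin{cases}\inf\{b_j^+/a_j:\ a_j>0\},&K>0,\\[2pt] r/\max_ja_j,&K=0,\end{cases}$$
where $r=\inf_t\operatorname{ess\,inf}r_t$ and $r_t=\sqrt{\Psi_t}\log(1+k/\lambda_t)$.

**Theorem 1.** Let $p>0$.

(i) If $a_j\le0$ for all $j$, then $\sup_tE\exp(sY_t)<\infty$ for some $s>0$.

(ii) Suppose some $a_j>0$ and $K=0$. Then $0<\kappa<\infty$, and $\sup_tEY_t^p$ is finite for $p<\kappa$ and infinite for $p>\kappa$.

(iii) Suppose some $a_j>0$ and $K>0$. If $\tau_i>0$ and $pa_j>b_j^+$, then
$$E_tY_{t+l}^p=\infty\quad\text{almost surely, for every } l\ge i+j .$$
If the $b_j$ are all nonnegative or all nonpositive, then
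$$\sup_tEY_t^p<\infty\iff p\le\kappa .$$

*Proof.* (i) Since $e_t>-\sqrt k$, the mean $\lambda_t$ is bounded above. The claim follows from the NB generating function.

(ii) Here $W_t\ge-C$ and $M_t\le C$, so Lemma 1(a) gives $r_t\asymp1$. Fix $\eta\in(0,1)$ and put $s=(1-\eta)r$. Then
$$\exp(se_t)\le(1+k/\lambda_t)^{(1-\eta)Y_t}\le\{1+(1-\eta)k/\lambda_t\}^{Y_t},$$
so $E_t\exp(se_t)\le\eta^{-k}$. If $p\max_ja_j\le s$, Jensen's inequality gives $E_t\exp(pa_je_t)\le\eta^{-kpa_j/s}$ for every $j$. Successive conditioning, Fatou's lemma and $\sum a_j<\infty$ now give $\sup_tE\lambda_t^p<\infty$. By Lemma 1(d), this settles $p<\kappa$.

If $p>\kappa$, there are $j$ and $t$ with $P(r_t<pa_j)>0$. On this event $E_t\exp(pa_je_t)=\infty$, because the generating function is evaluated beyond its radius of convergence. Since $W_{t+j}\ge a_je_t-C$, we get $E\lambda_{t+j}^p=\infty$. Lemma 1(d) then gives $EY_{t+j}^p=\infty$.

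(iii) By Lemma 4(a), $y^pP_t(Y_{t+i+j}>y)\to\infty$ on $\{B_t\le B\}$. As $B$ is arbitrary, $E_tY_{t+i+j}^p=\infty$ almost surely. Longer horizons follow by the tower property. In particular the moments are infinite for $p>\kappa$.

If all $b_j\le0$, then $\kappa=0$ and nothing remains to prove. If all $b_j\ge0$ and $p\le\kappa$, then $pa_j-b_j\le0$ for all $j$. Hence $pW_t-M_t\le C$, and Lemma 1(d) gives
$$E_tY_t^p\le C\{1+\exp(pW_t-M_t)\}\le C. \qquad ∎$$

Two consequences do not depend on the feedback being strong. First, if the logit has no ARMA terms and the $a_j$ take both signs, the counts eventually have no moment of any positive order.

Second, consider the first order model with $\theta>0$. At $\gamma=0$ the critical order is at least $c/\theta$ for small $\theta$. For $\gamma>0$ it is $\gamma/\theta$, which tends to zero with $\gamma$. So any $0<\gamma<\theta$ makes the mean infinite, although its direct effect is to make a zero more likely after a large count.

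**Remark.** The sign condition in (iii) cannot be dropped. Take $W_t=e_{t-2}/3$ and $M_t=(e_{t-2}-e_{t-3})/3$, started from zero, so that $\kappa=1$. Four applications of Lemma 1(c) show that, with probability at least $v^{-C}$,
$$(e_1,e_2,e_3,e_4)=(6\log v,\ 12\log v,\ v,\ v)+O(1).$$
Indeed, the first two values make $L_3$ and $L_4$ equal to $\log v+O(1)$, and make $\Psi_3$ and $\Psi_4$ large. On this event $W_6=v/3+O(1)$ and $M_6=O(1)$. Hence $Y_6$ has no moment of positive order.

### 3.3 The largest count

**Theorem 2.** Suppose $K>0$ and some $a_j>0$. Let $Y_N^*=\max(Y_1,\ldots,Y_N)$.

(i) If all $b_j\ge0$, then $\log Y_N^*/\log N\to1/\kappa$ almost surely, where $1/0=\infty$.

(ii) If all $b_j\le0$, then $\log\log Y_N^*/\log N\to1/2$ almost surely.

*Proof.* In (i) with $\kappa>0$, Theorem 1 gives $\sup_tEY_t^\kappa<\infty$. In (ii), the inequality $(\log^+Y_t)^2\le2W_t^2+2Y_t/\bar\lambda_t$ gives $\sup_tE(\log^+Y_t)^2<\infty$. The upper bounds follow from Markov's inequality and the Borel–Cantelli lemma.

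For the lower bounds, fix $\varepsilon\in(0,1)$ and a lag $i$ with $\tau_i>0$. In case (i), choose $j$ with $a_j>0$ and $b_j/a_j<\kappa+\varepsilon$, and put $y_N=N^{(1-\varepsilon)/(\kappa+2\varepsilon)}$. In case (ii), choose any $j$ with $a_j>0$, and put $\log y_N=N^{(1-\varepsilon)/(2+\varepsilon)}$.

Split $\{1,\ldots,N\}$ into consecutive blocks of length $d=2i+j+1$, ignoring any remainder. Call a block good if $B_t\le B$ at its first time $t$. By Lemma 4, for large $N$, a good block contains a count above $y_N$ with conditional probability at least $N^{\varepsilon-1}$. Conditioning at the start of each successive good block, we get
$$P\big(Y_N^*\le y_N\text{ and at least }N/(2d)\text{ blocks are good}\big)\le(1-N^{\varepsilon-1})^{N/(2d)} .$$
This is summable in $N$.

The variables $|e_t|-E_t|e_t|$ are martingale differences with bounded variances, so their averages tend to zero almost surely. As $E_t|e_t|\le1$, it follows that $\limsup N^{-1}\sum_{t=1}^NB_t\le C$. For a sufficiently large fixed $B$, at least $N/(2d)$ blocks are therefore good for all large $N$. Thus $Y_N^*>y_N$ eventually, almost surely. Let $\varepsilon\to0$. ∎

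### 3.4 An iterated logarithm law for the tails

For $0\le x\le1$ put $\Pi(x)=1$ and $S(x)=x$. For $x>1$ put
$$\Pi(x)=x\,\Pi(\log x),\qquad S(x)=1+S(\log x).$$
Thus $\Pi(x)=x\log x\log\log x\cdots$, with factors retained while they exceed one. This product is familiar from the universal prior of Rissanen (1983). The function $S$ is a continuous version of $\log^*$: for $n\ge1$, $\log^*x=n$ exactly when $n<S(x)\le n+1$.

Induction on $\log^*x$ gives, apart from isolated points,
$$S'=1/\Pi,\qquad 0\le x\Pi'(x)/\Pi(x)\le2. \tag{5}$$
In particular $\Pi(x)=x^{1+o(1)}$, and $\Pi(sx)\asymp\Pi(x)$ for fixed $s>0$. Also $\Pi(x)\ge x\log x$ for $x\ge1$.

Fix a Lipschitz function $h\ge0$ supported in $[-1,2]$. For $n\ge2$ define
$$\Phi_n(x)=\Pi(x)^2h(S(x)-n)\quad(x\ge0),\qquad \Phi_n(x)=0\quad(x<0),$$
and put $\mu_t(n)=E\Phi_n(e_t)$.

Let $T_1=1$, $T_{n+1}=\exp(T_n)$ and $\nu_n=T_{n-1}^{-1/2}$. The sequence $\nu_n$ decreases faster than every geometric sequence. The function $\Phi_n$ is bounded and vanishes below $T_{n-1}$. Above that point, (5) gives $|\Phi_n'(x)|\le Cx^{3/2}$. Hence, uniformly in $n\ge2$,
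$$\Phi_{n+1}(x)=x^2\Phi_n(\log^+x),\qquad |\Phi_n'(x)|\le C\nu_n(x^+)^2,\qquad \Phi_n(x)\le C\nu_n(x^+)^3. \tag{6}$$

The next lemma says that a large state is caused by a single large error. For moving averages of independent heavy tailed variables this principle is classical; see Davis and Resnick (1985). Here the first inequality in (3) takes the place of independence.

**Lemma 5.** Fix a Lipschitz, positively homogeneous function $\omega:\mathbb R^2\to[0,\infty)$, and put $\omega_j=\omega(a_j,b_j)$. For $n\ge3$,
$$\Big|E\Phi_n\big(\omega(W_t,M_t)\big)-\sum_{j\ge1}\omega_j^2\mu_{t-j}(n)\Big|\le C\nu_{n-1}.$$

*Proof.* Let $\xi_j=\rho^j|e_{t-j}|$. Let $J$ be the first index at which $\xi_j$ is largest, and put $R=1+\sum_{j\ne J}\xi_j$. Since $\xi_j^2\le\xi_j\xi_J$,
$$R(\xi_J+R)\le1+2\sum_j\xi_j+2\sum_{j<l}\xi_j\xi_l .$$
By (3) and Minkowski's inequality, $E[R^2(\xi_J+R)^2]\le C$.

The errors are bounded below, so $|\omega(W_t,M_t)-\omega_Je_{t-J}^+|\le CR$. Both terms in this difference are at most $C(\xi_J+R)$. By (6),
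$$\Big|\Phi_n\big(\omega(W_t,M_t)\big)-\sum_j\Phi_n(\omega_je_{t-j})\Big|\le C\nu_n\big\{R(\xi_J+R)^2+R^3\big\}.$$
As $R\ge1$, the right side has expectation at most $C\nu_n$.

It remains to remove the factors $\omega_j$. For $x>0$ and $\omega_j>0$, (6) gives
$$\begin{aligned}
|\Phi_n(\omega_jx)-\omega_j^2\Phi_n(x)|&=\omega_j^2x^2\,|\Phi_{n-1}(\log x+\log\omega_j)-\Phi_{n-1}(\log x)|\\
&\le C\nu_{n-1}\,\omega_j^2|\log\omega_j|\,x^2(\log^+x+|\log\omega_j|)^2 .
\end{aligned}$$
The left side is zero if $x\le0$ or $\omega_j=0$. Put $x=e_{t-j}$, take expectations using (3), and sum over $j$. The sum converges because $\omega_j\le C\rho^j$. ∎

**Theorem 3.** Suppose $K>0$, and let $X_t=e_t^+$. There are constants $c,C>0$ such that, for all large $n$,
$$cK^n\le\liminf_{t\to\infty}E\big[\Pi(X_t)^2;\log^*X_t=n\big]\le\sup_tE\big[\Pi(X_t)^2;\log^*X_t=n\big]\le CK^n .$$
In particular,
$$\sup_tE\,\Pi(X_t)^2<\infty\iff\sum_{j\ge1}(a_j^-+b_j^+)^2<4 .$$
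If also all $b_j\le0$ and some $a_j>0$, the same statements hold for $X_t=\log^+Y_t$.

*Proof.* **A recursion.** By (6), $\mu_t(n+1)=E[e_t^2\Phi_n(L_t+D_t)]$. Also $E\Phi_n(L_t)=E[e_t^2\Phi_n(L_t)]$. By (6), Lemma 1(b) and (3), these two quantities differ by at most
$$C\nu_nE\big[e_t^2|D_t|(L_t+|D_t|)^2\big]\le C\nu_n .$$
Lemma 5 with $\omega(w,m)=(w^-+m^+)/2$ now gives
$$\Big|\mu_t(n+1)-\sum_{j\ge1}\tau_j^2\mu_{t-j}(n)\Big|\le C\nu_{n-1},\qquad n\ge3. \tag{7}$$

**Upper bound.** Choose $h$ equal to one on $[0,1]$, and put $\bar\mu(n)=\sup_t\mu_t(n)<\infty$. By (7), $\bar\mu(n+1)\le K\bar\mu(n)+C\nu_{n-1}$. Since $\sum K^{-n}\nu_n<\infty$, we obtain $\bar\mu(n)\le CK^n$.

**A crude lower bound.** Now choose $h\le1$ supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Put $\underline\mu(n)=\liminf_{t\to\infty}\mu_t(n)$.

Fix $i$ with $\tau_i>0$. Enlarge $x_0$ so that, when $t$ is a spike and $A_t$ occurs, $e_{t+i}\ge e_t^2$ and $\tau_ie_t/2\le\log e_{t+i}\le2\tau_ie_t$. By (5), on this event,
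$$\Pi(e_{t+i})^2\ge c\,e_{t+i}^2\Pi(e_t)^2,\qquad |S(e_{t+i})-S(e_t)-1|\le\frac{C}{\log e_t}. \tag{8}$$

Choose $B$ with $P(B_t\le B)\ge1/2$ for all $t$. Let $z=S^{-1}(m+1/2)$ for a large fixed integer $m$. By Lemma 1(c), the event $\{B_t\le B,\ z\le e_t\le z+C\}$ has probability at least some $p_0>0$, uniformly in $t$. On it, $t$ is a spike and $|S(e_t)-m-1/2|\le1/8$.

Intersect this event with $A_t,A_{t+i},\ldots,A_{t+(n-1)i}$. The logarithm of the error at least doubles at each step. The discrepancies in (8) therefore sum to at most $2C/\log z$, which is below $1/8$ for large $m$. Hence $h(S(e_{t+ni})-m-n)=1$ on the intersection. Applying (8) and Lemma 3 at each of the $n$ steps gives $\mu_{t+ni}(m+n)\ge p_0c^n$. After decreasing $c$, we conclude that
$$\underline\mu(n)\ge c^n\quad\text{for all large }n. \tag{9}$$

**The sharp lower bound.** Fatou's lemma and (7) give $\underline\mu(n+1)\ge K\underline\mu(n)-C\nu_{n-1}$. For $n\ge n_0\ge3$ it follows that
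$$K^{-n}\underline\mu(n)\ge K^{-n_0}\underline\mu(n_0)-C\sum_{l\ge n_0}K^{-l-1}\nu_{l-1}.$$
As $n_0\to\infty$, the last sum decreases faster than every geometric sequence. By (9), the right side is positive for some $n_0$. Hence $\underline\mu(n)\ge cK^n$ for $n\ge n_0$. The criterion $K<1$ follows by summing over $n$, using Fatou's lemma when $K\ge1$.

**The log counts.** Put $D_t'=\log^+Y_t'-W_t^+$. For $v\ge0$, Markov's inequality gives $P_t(D_t'>v)\le\exp(-v)$. The event $D_t'<-v$ requires $s:=\exp(v)/\lambda_t<1$ and $sY_t'<1$. Therefore
$$P_t(D_t'<-v)\le3E_t\exp(-sY_t')\le3\{1+\exp(v)/(2k)\}^{-k}$$
when $s<1$, and the probability is zero otherwise. All conditional moments of $D_t'$ are thus bounded, and (6) gives
$$E\Phi_n(\log^+Y_t)=E\big[(1-\pi_t)\Phi_n(W_t^+)\big]+O(\nu_n).$$
When all $b_j\le0$, we have $c\le1-\pi_t\le1$. By Lemma 5 with $\omega(w,m)=w^+$,
$$E\Phi_n(W_t^+)=\sum_j(a_j^+)^2\mu_{t-j}(n)+O(\nu_{n-1}).$$
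Since $0<\sum(a_j^+)^2<\infty$, both bounds transfer to $\log^+Y_t$. ∎

Theorems 1–3 use the logit link only through $1-\pi_t\asymp\exp(-M_t^+)$. They therefore also hold for the NB GLARMA model without zero inflation, on setting $\pi_t=0$, $M_t=0$ and $b_j=0$.

Theorem 3 averages over long ranges. In the first order model, when the possible values of a large error are finely spaced, the averaging can be removed.

**Theorem 4.** Let $W_t=\beta+\theta e_{t-1}$ and $M_t=\delta+\gamma e_{t-1}$ with $0<\gamma<2\theta$. For every strictly stationary solution there is a continuous, positive function $F$ of period one such that
$$P(Y_t>y)\sim F(S(y))\,\Big(\frac{\gamma^2}{4}\Big)^{S(y)}\,\frac{y^{-\gamma/\theta}}{\Pi(\log y)^3},\qquad y\to\infty .$$

The proof is in Appendix A. A stationary solution exists because $e_t$ is a Feller chain with bounded second moments; see also Section 2.1 of Sathish et al. (2020). Uniqueness is not needed. By Theorem 1, the range $0<\gamma<2\theta$ consists of exactly those positive $\gamma$ for which the counts have infinite second moment.

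## 4 The Fitted Dengue and Syphilis Models

We apply the results to the estimates reported by Sathish et al. (2020), over any period in which the covariates are bounded.

Their selected dengue model has $a_1=-0.0935$, $a_3=0.1673$ and no other ARMA terms. Theorem 1(iii) applies with $i=1$ and $j=3$. Whatever counts have been observed, the predictive distribution five or more weeks after the last observation has no moment of positive order. In particular $E\lambda_t=\infty$ for $t\ge5$, and every point forecast at these horizons has infinite expected squared error under the model. Deleting $a_1$, whose reported p-value is $0.22$, gives $K=0$ and a positive critical moment order.

The events responsible are extremely rare at these estimates. With a baseline mean of order one, amplification starts roughly when $\exp(\tau_1u)>u$ for a large error $u$. For $\tau_1\approx0.047$ this means an error near $100$. The result therefore does not suggest a poor fit to 149 weeks of data, and a simulation would be unlikely to reveal it. It shows that simulated predictive averages at these horizons have no finite limit. Predictive quantiles remain well defined.

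The syphilis model has $a_1=-0.1509$ and $a_2=-0.0724$, so its counts have an exponential moment. However, $K>0$. By Lemma 4(b), its errors have no moment of order above two for $t\ge3$. Their Pearson chi-square sum, evaluated at the true parameters, thus has infinite variance.

## 5 Concluding Remarks

The tails of the zero inflated NB-ARMA model depend first on the signs of its coefficients. A negative coefficient in the log mean, or a positive one in the logit, allows large errors to be exponentiated repeatedly. A positive coefficient in the log mean passes these errors to the counts. Positive logit feedback at the same lag suppresses the resulting large counts, which produces the critical order $b_j/a_j$.

Three questions remain open. When the $b_j$ change sign, Theorem 1 gives a necessary moment condition that is not always sufficient. Theorem 4 does not cover $\gamma\ge2\theta$, where the spacing of the possible errors no longer tends to zero. Finally, we have not determined whether the periodic factor $F$ can be constant.

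## Appendix A: Proof of Theorem 4

Put $\tau=\gamma/2$, so that $K=\tau^2$ and $\kappa=\gamma/\theta$. Given $e_{t-1}=u>-\sqrt k$, write
$$q=1-\pi_t,\qquad \lambda=\lambda_t,\qquad \Delta=\Psi_t^{-1/2},\qquad \sigma=\lambda\Delta .$$
The possible values of $e_t$ are spaced $\Delta$ apart, and $q\sigma^2=(\pi_t+1/k+1/\lambda)^{-1}$. Uniformly in $u$,
$$\sigma\asymp\exp(\tau u)\asymp\exp(L_t),\qquad \Delta\asymp\sigma^{1-2\theta/\gamma}\le C,\qquad \lambda\ge c\sigma . \tag{10}$$
Moreover, with $s_0=\frac12\{\delta+\log(k/(k+1))\}$,
$$q\sigma^2=\frac{k}{k+1}+O(1/\sigma),\qquad \log\sigma=s_0+\tau u+O(1/\sigma). \tag{11}$$

Let $w$ be a Gamma variable with shape and rate $k$, and let $f$ be its density. Define
$$\varphi(v)=\frac{k}{k+1}\exp(3v)f(\exp v),\qquad g(s)=E\varphi(s-s_0-\tau e_t).$$
Since $Ew^2=(k+1)/k$, the function $\varphi$ is a probability density. It is positive, Lipschitz, of bounded variation, and at most $C\exp(-|v|)$. Hence $g$ is positive and Lipschitz.

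**Step 1: a local limit.** Fix a function $\chi$ of bounded variation with $|\chi(v)|\le C\exp(-c|v|)$. We claim that, for some $\eta\in(0,1/4]$,
$$x^3E\chi(e_t-x)=g(\log x)\int\chi+O(x^{-\eta}),\qquad x\to\infty. \tag{12}$$
By stationarity it suffices to show, uniformly in $u$, that
$$x^3E_t\chi(e_t-x)=\varphi(\log x-s_0-\tau u)\int\chi+O(x^{-\eta}). \tag{13}$$
Values with $|e_t-x|>x^{1/4}$ make a negligible contribution, by the decay of $\chi$.

Suppose first that $\sigma\le x^{3/4}$. Lemma 1(a) with $m=16$ gives $P_t(e_t>x/2)=O(x^{-4})$. The $\varphi$ term is $O(x^{-1/4})$. So (13) holds.

Suppose next that $\sigma>x^{3/4}$. A lattice value $z$ with $|z-x|\le x^{1/4}$ corresponds to the count $y=\lambda(q+z/\sigma)$. By (10) and (11),
$$\frac y\lambda=\frac x\sigma\{1+O(x^{-3/4})\},\qquad \frac x\sigma\le x^{1/4},\qquad y\ge cx,\qquad \lambda\ge cx^{3/4}.$$
In particular $y/\lambda^2=O(x^{-1/2})$. In (1), use $\Gamma(y+k)/y!=y^{k-1}\{1+O(1/y)\}$ and expand the other two factors. This gives
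$$P_t(Y_t'=y)=\lambda^{-1}f(x/\sigma)\{1+O(x^{-1/2})\}.$$
Multiplying by $x^3q$ and using (11), we get
$$x^3P_t(e_t=z)=\Delta\,\varphi(\log(x/\sigma))\{1+O(x^{-1/2})\}.$$
By bounded variation, the lattice sum $\Delta\sum_z\chi(z-x)$ equals $\int\chi+O(\Delta)$, and likewise for $|\chi|$. Lattice points with $|z-x|>x^{1/4}$ are again negligible. By (10), $\Delta$ is at most a constant times a negative power of $x$. Finally, (11) and the Lipschitz property of $\varphi$ give (13).

**Step 2: a functional equation.** Lemma 2 with $i=1$, together with $\Delta\le C$, gives $P(v\le e_t\le v+C)\ge v^{-C}$ for large $v$. Hence $g(s)\ge s^{-C}$ for large $s$. After decreasing $\eta$, we can rewrite (12) as
$$E\chi(e_t-x)=x^{-3}g(\log x)\Big\{\int\chi+O(x^{-\eta})\Big\}. \tag{14}$$
The same lower bound and the Lipschitz property of $g$ show that
$$g\big(\log(x+O(1))\big)=g(\log x)\{1+O(x^{-\eta})\}. \tag{15}$$

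Take $\chi(v)=\varphi(-\tau v)$ and $x=(s-s_0)/\tau$ in (14). The left side is then $g(s)$, and $\int\chi=1/\tau$. Using (15), we obtain
$$g(s)=Ks^{-3}g(\log(s/\tau))\{1+O(s^{-\eta})\}. \tag{16}$$
Equations (15) and (16) imply
$$g(s+O(1))=g(s)\{1+O(s^{-\eta})\}. \tag{17}$$
Applying (17) to the right side of (16) gives
$$g(s)=Ks^{-3}g(\log s)\big\{1+O\big((\log s)^{-\eta}\big)\big\}. \tag{18}$$

**Step 3: solving the equation.** The function $\psi(s)=K^{S(s)}\Pi(s)^{-3}$ satisfies $\psi(s)=Ks^{-3}\psi(\log s)$ exactly for $s>1$. Define a continuous function $G$ on $[0,\infty)$ by $G(S(s))=\log\{g(s)/\psi(s)\}$. By (18),
$$\sup_{\zeta\ge n}|G(\zeta+1)-G(\zeta)|=O(T_n^{-\eta}).$$
This is summable in $n$. Hence $G(\zeta+n)$ converges, uniformly in $\zeta\ge0$, to a continuous function of period one. Writing that function as $\log F_0$, we have
$$g(s)\sim F_0(S(s))\,K^{S(s)}\,\Pi(s)^{-3}. \tag{19}$$

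**Step 4: the counts.** Put $x=(\log y)/\theta$ and $v=u-x$. Then $\lambda=y\exp(\beta+\theta v)$, and
$$\chi_y(v):=y^{\kappa}P_t(Y_t>y)=\pi_t\exp(-\delta-\gamma v)\,P_t(Y_t'>y).$$
As $\lambda\to\infty$, the ratio $Y_t'/\lambda$ converges in distribution to $w$, whose distribution function is continuous. Thus $\chi_y$ converges uniformly on compact sets to
$$\chi(v)=\exp(-\delta-\gamma v)\,P\{w>\exp(-\beta-\theta v)\}.$$

We also have $\chi_y(v)\le C\exp(-\gamma|v|)$. This is immediate for $v\ge0$. For $v<0$ it follows from Markov's inequality with the moment of order $2\kappa$, since $\bar\lambda_t\asymp\lambda$. Consequently, uniformly over the possible values of $v$,
$$|\chi_y(v)-\chi(v)|\le o(1)\exp(-\gamma|v|/2).$$

Both $\chi$ and $\exp(-\gamma|v|/2)$ satisfy the conditions of Step 1, and $\int\chi>0$. By (14) and (17),
$$y^\kappa P(Y_t>y)\sim x^{-3}g(\log x)\int\chi\sim\theta^3(\log y)^{-3}g(\log\log y)\int\chi .$$
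Now use (19), together with $S(\log\log y)=S(y)-2$ and $\Pi(\log y)=\log y\cdot\Pi(\log\log y)$. The theorem follows with $F=\theta^3K^{-2}\big(\int\chi\big)F_0$. ∎
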